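\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Sharp Stein Inequalities for Symmetric KL-divergence and a High-Dimensional Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

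\begin{abstract}
Let $X$ be a random vector in $\R^k$ with a positive definite Stein kernel $\tau$, let $\ell=\tr\tau-k-\ln\det\tau$, and let $G$ be standard Gaussian. If $\E\ell(X)<\infty$, we prove that $\KL(X\|G)\le\E\ell(X)$ and $\KL(G\|X)\le e\,\E[e^{\ell(G)}-1]$. Both constants are the best dimension-free ones, and no independence or smoothness is assumed. For a normalized sum of $n$ independent isotropic vectors whose Stein kernels are bounded below and satisfy an exponential moment condition, we bound the symmetric KL-divergence by the optimal order $k/n$ as soon as $n\ge Ck$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s1}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^k$ which are isotropic, that is, centered with identity covariance. The Central Limit Theorem (CLT) compares
\begin{equation}
W_n=\frac{X_1+\cdots+X_n}{\sqrt n}
\end{equation}
with a standard Gaussian vector $G$. Stein's method makes the comparison through an integration by parts formula, which often survives dependence and growing dimension. This paper shows that such a formula controls the Kullback--Leibler divergence in both directions.

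Throughout, $\gamma$ and $\phi$ are the law and the density of $G$. For matrices, $A:B=\tr(AB^T)$ and $\|A\|$ is the Hilbert--Schmidt norm.

\subsection{Entropic Central Limit Theorem}
For probability measures, $\KL(\nu\|\mu)=\int\ln\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $\KL(\nu\|\mu)=\infty$ otherwise. Random vectors stand for their laws. On the line, Barron (1986)\cite{Ba} proved for \textit{i.i.d.} summands that $\KL(W_n\|G)\to0$ once it is finite. Bobkov \textit{et al.} (2014)\cite{BCG} obtained the order $1/n$ under bounded fourth moments and bounded $\KL(X_i\|G)$.

Nourdin \textit{et al.} (2014)\cite{NPS} and Ledoux \textit{et al.} (2015)\cite{LNP} connected $\KL(X\|G)$ with Stein kernels. The HSI inequality of \cite{LNP} bounds it by the Stein discrepancy together with the Fisher information. High-dimensional rates, under a Poincar\'e inequality or log-concavity, can be found in \cite{CFP,EMZ,DWX}. All these results have the Gaussian as the second argument.

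\subsection{Symmetric KL-divergence}
\begin{definition}
The symmetric KL-divergence of $X$ and $G$ is
\[
d(X,G):=\KL(X\|G)+\KL(G\|X).
\]
\end{definition}
The second term is infinite if $X$ avoids any set of positive Gaussian measure, however small. Bounding it means bounding a density from below.

Yao and Liu (2024)\cite{YL} proposed to study $d(W_n,G)$ by Stein's method. For $k=1$ they obtained the order $\ln n/\sqrt n$. They assumed bounded Fisher informations, bounded moments of order greater than four, and Gaussian minorants for a fixed fraction of the densities. They also indicated the order $1/n$ for sub-Gaussian summands. In their argument, the control of the density comes from the minorants and from a local limit theorem for independent real variables. We ask whether the Stein identity itself can supply this control.

\begin{definition}
Let $\E|X|^2<\infty$. A Stein pair of $X$ consists of Borel maps $\tau$, with symmetric nonnegative definite matrix values, and $v:\R^k\to\R^k$, such that $\E\|\tau(X)\|+\E|v(X)|^2<\infty$ and
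\begin{equation}\label{stein}
\E\,\cL u(X)=0\quad\forall u\in C_c^\infty(\R^k),\qquad \cL u:=\tau:\nabla^2u-(x-v)\cdot\nabla u.
\end{equation}
If $v=0$, we call $\tau$ a Stein kernel. The loss of the pair is
\begin{equation}
\ell:=\tr\tau-k-\ln\det\tau+\tfrac12|v|^2\in[0,\infty].
\end{equation}
\end{definition}
For $(\tau,v)$ near $(I,0)$, the loss is approximately $\frac12\|\tau-I\|^2+\frac12|v|^2$. Our first result holds in every dimension.

\begin{theorem}\label{T1}
Let $X$ have a Stein pair with $\E\ell(X)<\infty$. Then
\begin{equation}\label{main}
\KL(X\|G)\le\E\ell(X),\qquad \KL(G\|X)\le e\,\E\big[e^{\ell(G)}-1\big],
\end{equation}
and
\begin{equation}\label{Xside}
d(X,G)\le\ln\E\exp\big\{6(e^{\ell(X)}-1)\big\}.
\end{equation}
If $\ell(X)\le L$ almost surely and $q\ge1$ solves $\ln q-1+1/q=L$, then
\begin{equation}\label{bounded}
\KL(G\|X)\le q-1-\ln q,\qquad d(X,G)\le q+1/q-2.
\end{equation}
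\end{theorem}

In a fixed dimension, \eqref{Xside} gives $d(X,G)\le C\,\E\|\tau(X)-I\|^2$ for kernels lying between two fixed positive multiples of $I$. Section \ref{s5} applies this to dependent sums. When the dimension grows, the loss of such a kernel may be of order $k$, and the exponentials in Theorem \ref{T1} are too costly. Our second result removes them for independent sums.

\begin{assumption}\label{A}
The vectors $X_1,\dots,X_n$ are independent and isotropic. They have Stein kernels $\tau_i$ such that, for some $\lambda\in(0,1]$ and $M\ge1$,
\begin{equation}
\tau_i\ge\lambda I,\qquad \E\exp\Big(\frac{\|\tau_i(X_i)-I\|}{M\sqrt k}\Big)\le2,\qquad i=1,\dots,n.
\end{equation}
\end{assumption}

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, under Assumption \ref{A},
\begin{equation}
d(W_n,G)\le\frac{CM^2}{\lambda^2}\,\frac kn\qquad\text{whenever}\qquad n\ge\frac{CM^2}{\lambda^2}\,k.
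\end{equation}
\end{theorem}

The exponential moment condition holds with $M$ independent of $k$ if $\tau_i\le\Lambda I$. Assumption \ref{A} and the hypotheses of \cite{YL} do not imply each other: ours restricts the tails more, but allows discontinuous densities and infinite Fisher information. Both theorems are sharp in the following sense.

\begin{theorem}\label{T3}
\begin{enumerate}[(a)]
\item For every $L>0$ there is a sequence of vectors $X$, of growing dimension, with Stein kernels satisfying $\ell\le L$, along which $\KL(X\|G)\to L$ and $\KL(G\|X)\to q-1-\ln q$. Hence \eqref{bounded}, and the constants $1$ and $e$ in \eqref{main}, are optimal among dimension-free bounds.
\item For all $\theta,\varepsilon\in(0,1)$ there is, in some dimension, a vector $X$ with a Stein kernel such that $\|\tau-I\|_{\rm op}\le\varepsilon$ and
\[
\E\exp\big\{\varepsilon^{-1}(e^{\theta\ell(X)}-1)\big\}\le1+\varepsilon,\qquad \KL(G\|X)\ge1/\varepsilon.
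\]
\item There are $\lambda,M,c>0$ and, for every $k$, \textit{i.i.d.} vectors in $\R^k$ satisfying Assumption \ref{A}, such that $d(W_n,G)\ge ck/n$ for all $n$.
\end{enumerate}
\end{theorem}

By (b), the double exponential in \eqref{Xside} is needed even for kernels close to $I$ in operator norm. By (c) and Theorem \ref{T2}, for these $\lambda,M$ the CLT in symmetric KL-divergence holds uniformly under Assumption \ref{A} if and only if $k/n\to0$.

\textbf{Paper outline:} Section \ref{s2} builds the test functions which replace the solution of Stein's equation. Sections \ref{s3} and \ref{s4} prove Theorems \ref{T1} and \ref{T2}. Section \ref{s5} treats dependent sums and proves Theorem \ref{T3}(c). The constructions for parts (a) and (b) are in the Appendix.

\section{Basic Ideas}\label{s2}
We write $\mu$ for the law of $X$, $f=d\mu/d\gamma$ when it exists, and $H(z)=z\ln z-z+1$. We often use the entropy inequality
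\begin{equation}\label{DV}
\int g\,d\nu\le\KL(\nu\|\mu)+\ln\int e^g\,d\mu.
\end{equation}

\subsection{Stein's Method}
By a cutoff, \eqref{stein} extends to smooth $u$ with bounded second derivatives. Let $X^{(t)}=\sqrt{1-t}\,X+\sqrt t\,G$, where $0<t<1$ and $G$ is independent of $X$. Using \eqref{stein} for $X$ and Gaussian integration by parts for $G$, we find that
\[
\E[(1-t)\tau(X)+tI\mid X^{(t)}],\qquad \sqrt{1-t}\,\E[v(X)\mid X^{(t)}]
\]
define a Stein pair of $X^{(t)}$. The loss is convex in $(\tau,v)$, so the loss $\ell_t$ of this pair satisfies
\begin{equation}\label{smooth}
\ell_t(X^{(t)})\le\E[\ell(X)\mid X^{(t)}].
\end{equation}

Our test functions will not be smooth. Their Hessians are taken almost everywhere, in the sense of Alexandrov.

\begin{lemma}\label{convex}
Let $\mu$ be absolutely continuous. Let $\psi:\R^k\to(-\infty,\infty]$ be convex and finite $\mu$-a.e., with $\nabla\psi\in L^2(\mu)$. If $u=\psi-c|x|^2/2$ for a constant $c$, then $\cL u\in L^1(\mu)$ and $\int\cL u\,d\mu\le0$.
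\end{lemma}
\pf Since \eqref{stein} holds for $|x|^2$, it suffices to show
\begin{equation}\label{fatou}
\int\tau:\nabla^2\psi\,d\mu\le\int(x-v)\cdot\nabla\psi\,d\mu.
\end{equation}
If $\psi$ is Lipschitz, its mollifications satisfy \eqref{fatou} with equality, and their first two derivatives converge a.e. The left integrands are nonnegative, so Fatou's lemma and dominated convergence give \eqref{fatou}.

In general, apply this to $\psi_R(x)=\inf_y\{\psi(y)+R|x-y|\}$. Near each interior point of the domain of $\psi$, we have $\psi_R=\psi$ for large $R$. Also $|\nabla\psi_R|\le|\nabla\psi|$ $\mu$-a.e. The same two theorems let $R\to\infty$. \e

\subsection{Optimal Transport in Stein Form}
The next lemma adapts Cordero-Erausquin's proof of the logarithmic Sobolev inequality \cite{CE}, which corresponds to $\tau=I$.

\begin{lemma}\label{MA}
Let $\psi=u+|x|^2/2$ be convex. Suppose that $\nabla\psi$ pushes a finite measure $g\gamma$ to $b\gamma|_A$, where $b>0$ is a constant. Then, $g\gamma$-a.e.,
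\begin{equation}\label{point}
\ln(g/b)\le\ell+\cL u-\tfrac12|\nabla u+v|^2.
\end{equation}
\end{lemma}
\pf By McCann's change of variables theorem \cite[Theorem 4.8]{Vi}, $g\phi=b\,\phi(\nabla\psi)\det\nabla^2\psi$ holds $g\gamma$-a.e. Thus
\[
\ln(g/b)=\ln\det(I+\nabla^2u)-x\cdot\nabla u-\tfrac12|\nabla u|^2.
\]
For $\tau>0$ and $B\ge0$, applying $\ln z\le z-1$ to the eigenvalues of $\tau^{1/2}B\tau^{1/2}$ gives $\ln\det B\le\tau:B-k-\ln\det\tau$. Take $B=I+\nabla^2u$. \e

We obtain suitable $u$ from variational problems involving
\[
Qu(y):=\inf_x\{u(x)+|x-y|^2/2\}.
\]
Suppose that $\psi=u+|x|^2/2$ is convex and lower semicontinuous. Then $Qu=|y|^2/2-\psi^*$, with $\psi^*$ the Legendre transform. Wherever $\psi^*$ is differentiable, every minimizing sequence converges to $S(y):=\nabla\psi^*(y)$. Hence, if $\eta$ is an absolutely continuous probability measure and $Qu\in L^1(\eta)$, dominated convergence gives
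\begin{equation}\label{var}
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int Q(u+\varepsilon\zeta)\,d\eta=\int\zeta\circ S\,d\eta,\qquad\zeta\in C_c(\R^k).
\end{equation}
If the image measure $S_\#\eta$ is absolutely continuous, then $\nabla\psi(S(y))=y$ for $\eta$-a.e.\ $y$.

\subsection{A Core Property of the Density}
We now cover each set $\{f<a\}$ by a set on which $f$ has average exactly $a$, as Riesz's rising sun lemma does on the line. The construction is dual to the Wasserstein projection under a density constraint \cite{DMSV}. See \cite{CM} for Monge--Amp\`ere obstacle problems and \cite{JKT} for related comparison principles.

\begin{proposition}\label{sun}
Let $\mu=f\gamma$ have a finite second moment. For $0<a<1$ there are functions $u_a\ge0$, finite $\mu$-a.e., with $\psi_a=u_a+|x|^2/2$ convex, such that the sets $\Omega_a=\{u_a>0\}$ are open and
\begin{enumerate}[(i)]
\item $\nabla\psi_a$ pushes $\mu|_{\Omega_a}$ to $a\gamma|_{\Omega_a}$;
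\item $f\ge a$ a.e.\ outside $\Omega_a$;
\item $\Omega_a\subset\Omega_b$ for $a<b$.
\end{enumerate}
\end{proposition}
\pf We maximize $J_a(u)=a\int Qu\,d\gamma-\int u\,d\mu$ over $\mu$-integrable Borel functions $u:\R^k\to[0,\infty]$. We have
\[
0\le Qu(y)\le\int u\,d\mu+\tfrac12\E|X-y|^2.
\]
As $a<1$, the integrals $\int u_j\,d\mu$ are bounded along a maximizing sequence. The convex functions $|y|^2/2-Qu_j$ are then locally uniformly bounded. So a subsequence of $Qu_j$ converges pointwise and in $L^1(\gamma)$ to some $w\ge0$. Put $u_a(x)=\sup_y\{w(y)-|x-y|^2/2\}$. Then $0\le u_a\le\liminf u_j$ and $Qu_a\ge w$, so $u_a$ is a maximizer. The function $\psi_a$ is convex and lower semicontinuous. In particular, $\Omega_a$ is open and equals $\{Qu_a>0\}$.

We may perturb $u_a$ by any nonnegative $\zeta\in C_c(\R^k)$, and by small multiples of any $\zeta\in C_c(\Omega_a)$. By \eqref{var},
\begin{equation}\label{EL}
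aS_\#\gamma\le\mu,\qquad\text{with equality on }\Omega_a.
\end{equation}
Hence $\nabla\psi_a(S(y))=y$ a.e. If $y\notin\Omega_a$, then $S(y)=y$. If $S(y)\notin\Omega_a$, then $S(y)$ minimizes $u_a$, so $\nabla u_a(S(y))=0$ and again $S(y)=y$, for a.e.\ such $y$. Thus $S^{-1}(\Omega_a)=\Omega_a$ up to a null set, and $S$ is the identity elsewhere. Now \eqref{EL} gives (i) and (ii).

Finally, $Q(u_a\wedge u_b)=Qu_a\wedge Qu_b$ and $Q(u_a\vee u_b)\ge Qu_a\vee Qu_b$. Therefore
\[
0\ge J_a(u_a\wedge u_b)+J_b(u_a\vee u_b)-J_a(u_a)-J_b(u_b)\ge(b-a)\int(Qu_a-Qu_b)_+\,d\gamma.
\]
By continuity $Qu_a\le Qu_b$ everywhere, which is (iii). \e

\section{The Proof of Theorem \ref{T1}}\label{s3}
We prove a forward entropy bound on every $\Omega_a$ and then integrate over $a$. This follows the way in which a reverse H\"older inequality yields the $A_\infty$ property of a weight; see \cite{BR} for sharp results on the line. For uniformly elliptic equations in a fixed dimension, the $A_\infty$ property of nonnegative adjoint solutions is due to Bauman \cite{Bau} and to Fabes and Stroock \cite{FS}.

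\subsection{Applying Stein's Method}
Suppose first that $\mu=f\gamma$. By Brenier's theorem \cite[Theorem 2.12]{Vi}, the gradient of some convex function pushes $\mu$ to $\gamma$. Integrating \eqref{point} and using Lemma \ref{convex} gives $\KL(X\|G)\le\E\ell(X)$.

For general $X$, apply this to $X^{(t)}$, use \eqref{smooth}, and let $t\to0$. The KL-divergence is weakly lower semicontinuous, so the first inequality in \eqref{main} follows. In particular $f$ exists, and
\begin{equation}\label{global}
\int(H(f)-\ell f)\,d\gamma\le0.
\end{equation}

Now take $u_a$ from Proposition \ref{sun}. Outside $\Omega_a$ it attains its minimum, so $\nabla u_a=0$ and $\cL u_a\ge0$ $\mu$-a.e.\ there. Together with (i), this shows $\nabla\psi_a\in L^2(\mu)$. Lemma \ref{convex} then gives $\int_{\Omega_a}\cL u_a\,d\mu\le0$. By (i) and Lemma \ref{MA},
\begin{equation}\label{local}
\int_{\Omega_a}(f-a)\,d\gamma=0,\qquad\int_{\Omega_a}f\Big(\ln\frac fa-\ell\Big)d\gamma\le0.
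\end{equation}

\subsection{Truncation}
Assume $\E e^{\ell(G)}<\infty$. Set $\Omega_1=\R^k$ and $m(x)=\inf\{a\in(0,1]:x\in\Omega_a\}$. By (ii), used for rational $a$, we have $m\le f$ a.e. For $0<\delta<1$, put $m_\delta=m\vee\delta$ and $g_\delta=f/m_\delta$.

Integrate \eqref{local} against $a^{-2}da$ on $(\delta,1)$. By (iii), for fixed $x$ the variable $a$ runs from $m_\delta(x)$ to $1$. The first relation gives
\begin{equation}\label{mass}
\int\ln(1/m_\delta)\,d\gamma=\int g_\delta\,d\gamma-1.
\end{equation}
In the second, the substitution $z=f/a$ turns the inner integral into $\int_f^{g_\delta}(\ln z-\ell)\,dz$. Adding \eqref{global}, we get
\begin{equation}\label{geh}
\int(H(g_\delta)-\ell g_\delta)\,d\gamma\le0.
\end{equation}
All terms are integrable because $g_\delta\le f/\delta$. Minimization in $z$ shows that
\begin{equation}\label{young}
H(z)-lz\ge z+1-e^{l+1},\qquad z,l\ge0.
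\end{equation}
By \eqref{geh} and \eqref{young}, $\int g_\delta\,d\gamma$ is bounded as $\delta\to0$. So \eqref{mass} shows that $m>0$ a.e., and $g_\delta$ increases to $g=f/m\ge1$. Use monotone convergence in \eqref{mass}, and Fatou's lemma with the minorant \eqref{young} in \eqref{geh}. Since $\ln(1/f)=\ln(1/m)-\ln g$, we obtain
\begin{equation}\label{key}
\KL(G\|X)=\int(g-1-\ln g)\,d\gamma,\qquad\int(H(g)-\ell g)\,d\gamma\le0.
\end{equation}

\subsection{The Remaining Proof}
\begin{enumerate}
\item The second inequality in \eqref{main}. By \eqref{key}, it suffices to check
\[
z-1-\ln z\le H(z)-lz+e(e^l-1),\qquad z\ge1,\ l\ge0.
\]
If $z\le e$, then $lz\le e(e^l-1)$, and $z-1-\ln z\le H(z)$ by comparing second derivatives. If $z>e$, then by \eqref{young} the right side is at least $z+1-e\ge z-1-\ln z$.

\item Inequality \eqref{bounded}. Redefine $(\tau,v)$ as $(I,0)$ on the $\mu$-null set $\{\ell>L\}$. The function $H(z)-Lz-(z-1-\ln z)$ is convex on $[1,\infty)$ and stationary at $q$, where $H(q)=Lq$. Hence $z-1-\ln z\le q-1-\ln q+H(z)-Lz$ for $z\ge1$. Apply \eqref{key}, and then add $\KL(X\|G)\le L$.

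\item Inequality \eqref{Xside}. Call its right side $\Lambda$. By convexity of the divergence, $R_t:=\KL(G\|X^{(t)})$ is finite. By \eqref{main}, \eqref{DV}, \eqref{smooth} and Jensen's inequality,
\[
R_t\le e\,\E[e^{\ell_t(G)}-1]\le\frac e6(R_t+\Lambda).
\]
Letting $t\to0$ gives $\KL(G\|X)\le\frac e{6-e}\Lambda$. Also $\E\ell(X)\le\Lambda/6$, and $\frac e{6-e}+\frac16<1$. \e
\end{enumerate}

\section{The Proof of Theorem \ref{T2}}\label{s4}
We split the sum into three blocks. The Stein identity lets one block come within distance one of any set of positive Gaussian measure. The other two blocks absorb the remaining displacement. Below, $A^+$ is the closed $1$-neighborhood of a closed set $A$, and $C$ denotes absolute constants.

\subsection{Applying Stein's Method}
The following lemma uses one step of the Jordan--Kinderlehrer--Otto scheme \cite{JKO}. The Stein identity plays the role of the flow interchange in \cite{MMS}.

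\begin{lemma}\label{nbhd}
Let $X$ have a Stein kernel $\tau\ge\lambda I$, where $0<\lambda\le1$, with $\E e^{\ell(X)/\lambda}\le2$. For every compact $A$ with $\gamma(A)>0$,
\[
\mu(A^+)\ge\exp(-18h^2/\lambda),\qquad h:=\ln(e/\gamma(A)).
\]
\end{lemma}
\pf By Theorem \ref{T1}, $\mu$ is absolutely continuous. Let $\eta=\gamma(\cdot\mid A)$ and, with $\mathcal W_2$ the quadratic Wasserstein distance, let
\[
F(s)=\inf_\nu\Big\{\KL(\nu\|\mu)+\frac s2\mathcal W_2^2(\nu,\eta)\Big\},\qquad s>0.
\]
This function is concave, and $F(0+)=0$.

To find a minimizer, we maximize
\[
J(u)=s\int Qu\,d\eta-\ln\int e^{su}d\mu
\]
over continuous $u$. Adding a constant does not change $J$. Replacing $u$ by $\sup_{y\in A}\{Qu(y)-|x-y|^2/2\}$ does not decrease a finite value of $J$. We may therefore assume that $\psi=u+|x|^2/2$ is convex, vanishes at $0$, and has Lipschitz constant at most $\max_A|y|$. This class is compact for locally uniform convergence, and $J$ is upper semicontinuous on it by Fatou's lemma. So it contains a maximizer $u$, and $J(u)\ge J(0)=0$.

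By \eqref{var}, $S_\#\eta$ is the probability measure $\nu$ proportional to $e^{su}\mu$. Thus $\nabla\psi$ pushes $\nu$ to $\eta$. Since $Qu(y)=u(S(y))+|S(y)-y|^2/2$,
\[
J(u)=\KL(\nu\|\mu)+\frac s2\,\omega,\qquad\omega:=\int|\nabla u|^2d\nu.
\]
On the other hand, $J(u)\le F(s)$ by \eqref{DV} and the definition of $Q$. So $\nu$ is a minimizer, $F(s)=J(u)$, and $F'(s)=\omega/2$ wherever $F'$ exists.

As $\psi$ is Lipschitz, $u$ tends to $-\infty$ quadratically. So $e^{su}$ is Lipschitz, and it becomes convex after adding a multiple of $|x|^2$. We have
\[
\cL e^{su}=se^{su}(\cL u+s\,\tau\nabla u\cdot\nabla u),
\]
so Lemma \ref{convex} gives $\int\cL u\,d\nu\le-s\lambda\omega$. Now integrate \eqref{point} against $\nu$, with $g=d\nu/d\gamma$ and $b=1/\gamma(A)$:
\[
\KL(\nu\|\gamma)+\ln\gamma(A)\le\int\ell\,d\nu-(s\lambda+\tfrac12)\omega.
\]
By \eqref{DV}, $\int\ell\,d\nu\le\lambda F(s)+1$. Hence $(1+2\lambda s)F'\le h+\lambda F$ a.e. Integrating, we get $h+\lambda F(s)\le h\sqrt{1+2\lambda s}$, and so $F(s)\le h\sqrt{2s/\lambda}$.

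Take $s=32h^2/\lambda$. Then $\KL(\nu\|\mu)\le8h^2/\lambda$ and $\omega\le1/2$. Markov's inequality gives $\nu(A^+)\ge1/2$. By \eqref{DV}, $\nu(A^+)\ln(1/\mu(A^+))\le\KL(\nu\|\mu)+\ln2$, and the lemma follows. \e

\subsection{Three Independent Blocks}
Let $Y,Y'$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $\rho I$, where $0<\rho<1$. We use Nelson's hypercontractivity \cite{Ne} and Borell's reverse hypercontractivity \cite{Bo} in the forms
\begin{gather}
\big\|\E[g(Y')\mid Y]\big\|_{L^{1+\rho^{-2}}}\le\|g(Y')\|_{L^2},\label{nelson}\\
\P(Y\in A,\ Y'\in B)\ge(\gamma(A)\gamma(B))^{1/(1-\rho)}.\label{borell}
\end{gather}
We also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{shift}
\gamma(B+x)^2\le e^{|x|^2}\gamma(B).
\end{equation}

\begin{proposition}\label{three}
Let $U_1,U_2,U_3$ be independent and $W=\sum_ja_jU_j$, where $a_j\ge1/2$ and $\sum_ja_j^2=1$. Suppose that $U_3$ satisfies the hypotheses of Lemma \ref{nbhd}, and that $\kappa:=\sum_j\KL(U_j\|G)$ is below a small absolute constant. Then $d(W,G)\le C\kappa/\lambda$.
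\end{proposition}
\pf We write $f_V$ for the density of a vector $V$ with respect to $\gamma$.

\textit{Step 1.} Let $V=aV_1+bV_2$, where $V_1,V_2$ are independent, $\KL(V_j\|G)\le\kappa$, $a^2+b^2=1$ and $a,b\ge1/2$. The sets $B_j=\{f_{V_j}<1/2\}$ satisfy $\gamma(B_j)\le\kappa/H(1/2)\le7\kappa$. Moreover
\[
f_V(z)=\E\big[f_{V_1}(az+bG)f_{V_2}(bz-aG)\big]\ge\tfrac14(1-r(z)),
\]
where $r(z)=\P(az+bG\in B_1)+\P(bz-aG\in B_2)$. By \eqref{nelson}, $\|r\|_{L^{7/3}(\gamma)}\le2\sqrt{7\kappa}$. Thus
\begin{equation}\label{small}
\gamma(f_V<1/8)\le\gamma(r>1/2)\le C\kappa^{7/6}.
\end{equation}
By \eqref{shift}, $r(z')\le2e^{3/2}\sqrt{r(z)}$ whenever $|z-z'|\le1$. So for small $\kappa$, the closed set $D=\{r\le e^{-3}/16\}$ satisfies
\begin{equation}\label{thick}
\gamma(D)\ge1/2,\qquad f_V\ge1/8\ \text{ on }D^+.
\end{equation}

\textit{Step 2.} Write $W=\alpha U_3+\beta V$, with $\alpha=a_3$, $\beta=\sqrt{1-\alpha^2}$ and $V=(a_1U_1+a_2U_2)/\beta$. Then $1/2\le\alpha\le\beta\le\sqrt3/2$, and \eqref{thick} holds for $V$.

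Let $Z$ be a Borel set with $\gamma(Z)>0$, and define $p$ by $2p=(\gamma(Z)/2)^8$. Put $D_x=\{y\in D:\alpha x+\beta y\in Z\}$. By \eqref{borell} with $\rho=\beta$, we have $\int\gamma(D_x)\,d\gamma(x)\ge2p$. Hence there is a compact $A$ with $\gamma(A)\ge p/2$ on which $\gamma(D_x)\ge p$.

Given $x'\in A^+$, choose $x\in A$ with $|x-x'|\le1$, and set $D'=D_x+(\alpha/\beta)(x-x')$. Then $D'\subset D^+$ and $\alpha x'+\beta D'\subset Z$. By \eqref{shift} and \eqref{thick}, $\P(V\in D')\ge p^2/(8e)$. Independence and Lemma \ref{nbhd} now give
\begin{equation}\label{sets}
\P(W\in Z)\ge\frac{p^2}{8e}\,\P(U_3\in A^+)\ge\exp\Big(-\frac C\lambda\ln^2\frac e{\gamma(Z)}\Big).
\end{equation}

\textit{Step 3.} For $Z=\{f_W\le e^{-t}\}$, the left side of \eqref{sets} is at most $e^{-t}$. Therefore
\[
\gamma(f_W\le e^{-t})\le e^{1-\sqrt{\lambda t/C}},\qquad\|(\ln f_W)_-\|_{L^7(\gamma)}\le C/\lambda.
\]
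By data processing, $\KL(V\|G)$ and $\KL(W\|G)$ are at most $\kappa$. So \eqref{small} also applies to $W=\alpha U_3+\beta V$. Since $z-1-\ln z\le8H(z)$ for $z\ge1/8$, H\"older's inequality yields
\begin{align*}
\KL(G\|W)&=\int(f_W-1-\ln f_W)\,d\gamma\\
&\le8\kappa+\gamma(f_W<1/8)^{6/7}\,\|(\ln f_W)_-\|_{L^7(\gamma)}\le C\kappa/\lambda.
\end{align*}
Adding $\KL(W\|G)\le\kappa$ finishes the proof. \e

\subsection{The Remaining Proof}
Divide the summands into three blocks of size at least $n/4$. Let $U$ be the normalized sum of a block of size $N$, and let $\bar\tau$ be the average of its matrices $\tau_i(X_i)$. Applying \eqref{stein} to one summand at a time shows that $\E[\bar\tau\mid U]$ defines a Stein kernel of $U$, bounded below by $\lambda I$. Its loss is at most $\E[\bar\ell\mid U]$, where $\bar\ell=\tr\bar\tau-k-\ln\det\bar\tau$.

For $z\ge\lambda$ we have $z-1-\ln z\le(z-1)^2/z\le\lambda^{-1}\min(|z-1|^2,|z-1|)$. Hence
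\[
\bar\ell\le\frac k\lambda\min(\xi^2,\xi),\qquad\xi:=\|\bar\tau-I\|/\sqrt k.
\]
Testing \eqref{stein} on quadratics gives $\E\tau_i(X_i)=I$. So $\xi_i=(\tau_i(X_i)-I)/\sqrt k$ are independent and centered, and $\E\|\xi_i\|^j\le j!M^j$ for $j\ge2$. Under these conditions, Bernstein's inequality in a Hilbert space \cite[Theorem 3.3]{Pi} gives
\[
\P(\xi\ge y)\le2\exp\Big(-\frac{Ny^2}{4M^2+2My}\Big).
\]
Consequently $\P(\bar\ell>t)\le2e^{-t/\sigma}$, with $\sigma=24M^2k/(\lambda n)$. Thus $\E\bar\ell\le2\sigma$, and $\E e^{\bar\ell/\lambda}\le2$ if $\sigma\le\lambda/3$.

By Jensen's inequality, each block then satisfies the hypotheses of Lemma \ref{nbhd}. By \eqref{main}, $\kappa\le6\sigma$. For $n\ge CM^2k/\lambda^2$, Proposition \ref{three} gives $d(W_n,G)\le C\sigma/\lambda$. \e

\section{Some Remarks on Dependence and on the Rate}\label{s5}
\subsection{Without Independence}
Theorem \ref{T1} turns variance estimates for Stein kernels into rates for $d$. The next example allows long memory. Its kernel and the variance estimate follow Nourdin \textit{et al.} (2019)\cite{NPY}, who bound the total variation distance.

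\begin{corollary}
Let $(Y_i)$ be a stationary Gaussian sequence of standard normal variables whose correlations satisfy $\rho(j)\ge0$ and $\rho(j)\to0$. Let $\varphi$ be Lipschitz, with $0<\alpha\le\varphi'\le\beta$ a.e.\ and $\E\varphi(Y_1)=0$. Let $\sigma_n^2$ be the variance of $\sum_{i\le n}\varphi(Y_i)$. Then
\[
d\Big(\frac1{\sigma_n}\sum_{i=1}^n\varphi(Y_i),G\Big)\le\frac{C}{n}\sum_{|j|<n}\rho(j),
\]
where $C$ depends only on $\alpha$, $\beta$ and $\sup_{j\ne0}\rho(j)$.
\end{corollary}
\pf The function $\varphi_1(y)=\int_0^1\E\varphi'(ty+\sqrt{1-t^2}G)\,dt$ takes values in $[\alpha,\beta]$ and solves $y\varphi_1-\varphi_1'=\varphi$. By Gaussian integration by parts, a Stein kernel of the normalized sum is the conditional expectation of
\[
\Gamma=\sigma_n^{-2}\sum_{i,j\le n}\rho(i-j)\varphi'(Y_i)\varphi_1(Y_j).
\]
Put $V_n=\sum_{i,j\le n}\rho(i-j)$ and $R_n=\sum_{|j|<n}\rho(j)$. Since $\E\Gamma=1$, we have $\alpha^2V_n\le\sigma_n^2\le\beta^2V_n$ and $(\alpha/\beta)^2\le\Gamma\le(\beta/\alpha)^2$. By \eqref{Xside}, the divergence is at most $C\operatorname{Var}\Gamma$.

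Gebelein's inequality \cite[Theorem 6]{NPY} bounds the correlation between functions of two jointly Gaussian vectors by the largest correlation between their linear forms. Since $\sup_{j\ne0}\rho(j)<1$, for $(Y_i,Y_j)$ and $(Y_{i'},Y_{j'})$ this is at most $C$ times the sum of the four cross-correlations. Summing, $\operatorname{Var}\Gamma\le CnR_n^3/V_n^2$. Finally, $nR_n\le V_{2n}\le4V_n$. \e

\subsection{The Order $k/n$}
We prove Theorem \ref{T3}(c). Let $\tau:\R\to[1,2]$ be continuous and strictly increasing. It is a Stein kernel of the variable $\xi$ with density proportional to $\tau(x)^{-1}\exp(-\int_0^xt/\tau(t)\,dt)$. We have $\E\xi=0$ and $\E\xi^3=2\E[\xi\tau(\xi)]>0$. Rescale $\xi$ to have variance one.

Vectors with $k$ independent coordinates distributed as $\xi$ have diagonal Stein kernels. They satisfy Assumption \ref{A} with $\lambda,M$ independent of $k$. Let $w_n$ be one coordinate of $W_n$. Expanding its characteristic function gives
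\[
\sqrt n\,\E\sin w_n\to-e^{-1/2}\E\xi^3/6\ne0.
\]
No $w_n$ is Gaussian, so by Pinsker's inequality its divergence from the standard normal law is at least $c/n$ for all $n$. Additivity over coordinates gives $d(W_n,G)\ge ck/n$. \e

\appendix
\section{The Proof of Theorem \ref{T3}(a) and (b)}
Both constructions give approximate Stein kernels, which we correct as follows. Fix a ball $\mathcal B$ centered at $0$. Let $f$ be even and bounded between positive constants. Let $\Sigma$ be a bounded matrix field, with $(\Sigma,f)=(I,1)$ outside a compact subset of $\mathcal B$. Suppose that the residual
\[
r:=\dv(\Sigma\phi)+xf\phi=\dv((\Sigma-I)\phi)+x(f-1)\phi
\]
is a bounded function, the divergence being taken row by row. Then $r$ is supported in $\mathcal B$ and has integral zero.

By Bogovski\u\i's theorem \cite[Section III.3]{Ga}, the divergence has a bounded linear right inverse from the mean-zero functions in $L^{2k}(\mathcal B)$ to $W_0^{1,2k}(\mathcal B)$. Let $P$ be the resulting matrix field with $\dv P=r$, extended by zero. Then the symmetric part of $(\Sigma-P/\phi)/f$ satisfies \eqref{stein}, with $v=0$, for the law proportional to $f\gamma$. The embedding of $W_0^{1,2k}(\mathcal B)$ in $C(\overline{\mathcal B})$ is compact. So if $r\to0$ weakly in $L^{2k}$, then $P\to0$ uniformly.

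\subsection*{Part (a)}
We use coated spheres in the manner of Hashin and Shtrikman \cite{HS}. Fix $k\ge2$ and $\delta\in(0,1)$. Let $\Pi$ be the orthogonal projection onto the direction of $x$. For $\delta<|x|<1$, put
\[
f_0=q|x|^{k(q-1)},\qquad\tau_0=\frac1q\Pi+t(I-\Pi),\qquad t=\frac{k-1/q}{k-1}.
\]
Elsewhere put $\tau_0=I$, with $f_0=\delta^{k(q-1)}$ for $|x|\le\delta$ and $f_0=1$ for $|x|\ge1$. The loss of $\tau_0$ is at most $L+1/(k-1)$.

The field $\Sigma_0=f_0\tau_0$ is divergence free, because its radial eigenvalue is continuous and $k(q-1)+(k-1)(1-qt)=0$. Since $\Sigma_0-I$ has compact support, its integral is therefore zero. Taking traces, $\int(f_0-1)\,dx=0$.

Cover all but volume $1/j$ of $\mathcal B$ by finitely many disjoint closed balls of radius at most $1/j$, placed symmetrically about $0$. Put a rescaled copy of $(\Sigma_0,f_0)$ in each ball, and $(I,1)$ elsewhere. The resulting fields $(\Sigma_j,f_j)$ are uniformly bounded and tend weakly to $(I,1)$. So the residuals $(f_jI-\Sigma_j)x\phi$ tend weakly to zero. For large $j$, the corrected kernels have loss at most $L+2/(k-1)$.

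If $x$ is uniform in the unit ball, then $|x|^k$ is uniform in $[0,1]$. Let $j\to\infty$, then $\mathcal B\uparrow\R^k$, and then $\delta\to0$. The two divergences tend to
\[
\int_0^1qs^{q-1}\ln(qs^{q-1})\,ds=L,\qquad-\int_0^1\ln(qs^{q-1})\,ds=q-1-\ln q.
\]
Apply this with $L-2/(k-1)$ in place of $L$, and let $k\to\infty$. The constant $e$ is optimal because $(q-1-\ln q)/(e^L-1)\to e$ as $L\to\infty$. \e

\subsection*{Part (b)}
We first build a martingale, and then realize it by the classical device of lamination at separated scales.

\textit{Step 1: a martingale.} Fix $\theta/2<b_0<b_1<b_2<1/2$. Let $z_1,\dots,z_k$ be independent uniform signs, where $k=\lfloor T/h^2\rfloor$; we choose $T$ large and then $h$ small. Put $t_j=jh^2$ and $\eta_j=hz_j/(1+hz_j)$. Starting from $F_0=1$ and $D_0=0\in\R^k$, define
\[
F_j=(1+hz_j)F_{j-1},\qquad D_j=(1+c_{j-1}\eta_j)D_{j-1}-\eta_je_j,
\]
where $e_j$ are the basis vectors, $R_j=|D_j|^2$ and $c_j=1/(1+R_j)$. With $\mathbf1=(1,\dots,1)$, the vectors $A_j=F_j(\mathbf1+D_j)$ satisfy
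\[
A_j-A_{j-1}=hz_jF_{j-1}\big[\mathbf1-e_j+(1+c_{j-1})D_{j-1}\big].
\]
Thus $(A_j,F_j)$ is a martingale, and step $j$ leaves the $j$th coordinate of $A$ unchanged.

Write $c=c_{j-1}$ and $s=1-c$. Then $R_j-R_{j-1}=2s\eta_j+(1+cs)\eta_j^2$. Since $\E\eta_j=-h^2+O(h^4)$ and $\E\eta_j^2=h^2+O(h^4)$, the conditional mean of $e^{b_2(R_j-R_{j-1})}$ is
\[
1+b_2h^2(1+cs-2s+2b_2s^2)+O(h^3),
\]
uniformly in $R_{j-1}$. The bracket tends to $2b_2-1<0$ as $R_{j-1}\to\infty$. So for small $h$, the process $e^{b_2R_j}-Ct_j$ is a supermartingale, with $C=C(b_2)$. The process $\sqrt{F_j}\,e^{t_j/8}$ is also a supermartingale. Finally, $V_j=\sum_iD_{j,i}^4$ has conditional mean at most $(1+Ch^2)V_{j-1}+Ch^4$.

Let $\sigma$ be the first $j$ at which one of
\[
e^{b_1R_j}\ge K(1+t_j),\qquad F_j\ge Ke^{-t_j/4},\qquad V_j\ge h
\]
holds, and let $\sigma=k$ if there is none. By optional stopping, with a dyadic splitting of $1+t_j$ for the first event, these events have probabilities at most
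\[
\sum_{m\ge0}(1+C2^{m+1})(K2^m)^{-b_2/b_1},\qquad K^{-1/2},\qquad ChTe^{CT}.
\]
Fix $K$ large, independently of $T$ and $h$. For small $h$ we get $\P(\sigma=k)\ge1/2$, and so
\[
\E\ln(1/F_\sigma)=-\tfrac12\ln(1-h^2)\,\E\sigma\ge T/5.
\]
The steps are of order $h$, so $e^{b_1R_\sigma}\le2K(1+t_\sigma)$, $F_\sigma\le2Ke^{-t_\sigma/4}$ and $V_\sigma\le2h$. For small $h$, the matrix $\operatorname{diag}(A_\sigma)/F_\sigma$ is therefore within $\varepsilon/2$ of $I$ in operator norm, and its loss satisfies $\theta\ell\le b_0R_\sigma$. Since $b_0<b_1$,
\[
F_\sigma\exp(\varepsilon^{-1}e^{\theta\ell})\le C_1,
\]
where $C_1\ge1$ does not depend on $T$ or $h$. Set $p=\varepsilon/(2C_1)$ and $T=10/(p\varepsilon)$, and fix $h$.

\textit{Step 2: realization.} Write $F_\sigma=1+\sum_jz_j\beta_j$ and $A_{\sigma,i}=1+\sum_jz_j\alpha_{ij}$. Here $\beta_j$ and $\alpha_{ij}$ are multilinear polynomials in $z_1,\dots,z_{j-1}$, and $\alpha_{jj}=0$.

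Let $\chi$ be smooth, even and periodic, with mean zero and $|\chi|\le1$. Choose it close in mean to a square wave, and let $\Xi$ be a periodic primitive of it. Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, close in $L^1(\gamma)$ to the indicator of the centered ball of Gaussian measure $p$. Substitute $z_j=\chi(N_jx_j)$ and put
\[
f=1+\zeta(F_\sigma-1),\qquad\Sigma=I+\zeta\operatorname{diag}(A_\sigma-\mathbf1).
\]
By multilinearity, $(\Sigma,f)$ stays in the convex hull of $(I,1)$ and the values of $(\operatorname{diag}A_\sigma,F_\sigma)$ from Step 1. On this compact set, $f>0$ and $\|\Sigma/f-I\|_{\rm op}\le\varepsilon/2$.

Since $\alpha_{jj}=0$, the residual is
\[
r_i=\sum_j\chi(N_jx_j)s_{ij},\qquad s_{ij}=\partial_i(\zeta\phi\alpha_{ij})+x_i\zeta\phi\beta_j.
\]
Subtract from $\Sigma$ the matrix with entries $\Xi(N_jx_j)s_{ij}/(N_j\phi)$. The residual becomes $-\sum_j\Xi(N_jx_j)\partial_js_{ij}/N_j$. The function $s_{ij}$ involves only $N_1,\dots,N_{j-1}$. So choosing $N_1\ll\cdots\ll N_k$ makes both the subtracted matrix and the new residual uniformly small. The correction described above then gives a Stein kernel uniformly close to $\Sigma/f$.

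By the Riemann--Lebesgue lemma, under $\gamma$ the variables $\chi(N_jx_j)$ are asymptotically independent of each other and of $x$. Hence the law of $(\Sigma,f)$ can be made arbitrarily close to the mixture of $(I,1)$, with weight $1-p$, and of $(\operatorname{diag}A_\sigma,F_\sigma)$, with weight $p$. For this mixture, $f$ has mean $1$ and $\ln(1/f)$ has mean at least $pT/5=2/\varepsilon$. The mean of $f\exp\{\varepsilon^{-1}(e^{\theta\ell}-1)\}$ is at most $1+pC_1=1+\varepsilon/2$. Part (b) follows. \e

\end{document}
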